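# Cohesion and Expansion in Gradient-Based Formation Control with Heterogeneous Sensing: The *n* Robot Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a planar team of distance robots and bearing robots stays together. The robots interact over a connected bipartite graph, and each uses the standard gradient-based law of its type, with one gain per type. On a complete bipartite graph, if no three desired positions are collinear, the inter-robot distances stay bounded for all gains and initial conditions, for as long as no two neighbors collide. On every other graph there is an open set of desired shapes for which the team can fly apart: for all gains, an open set of initial conditions makes its diameter grow linearly in time. This happens although the measurements are exact and the constraints are consistent. We give a four robot shape that can fly apart while being locally exponentially stable, and ring formations that fly apart after an arbitrarily small perturbation.

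## I. INTRODUCTION

The distance-based gradient law [1] and the bearing-only gradient law [2] are two basic tools for formation shape control. If all robots on a connected undirected graph use the same one of them, the team cannot disperse. In the first case the total distance potential is nonincreasing, and in the second the sum of the squared norms of the positions is nonincreasing. Distance and bearing constraints can also be combined in a single gradient system, provided both ends of each edge maintain the same constraint [3].

Chan, Jayawardhana and Garcia de Marina [4], [5] studied a different setting, in which one end of each edge controls its length and the other end controls its direction. For two and three robots they found *moving formations*, that is, distorted shapes that travel at a constant velocity. These can be attractive, and in some setups a large ratio of bearing gain to distance gain removes them. Chen, Jayawardhana and Garcia de Marina [6] gave conditions on edge gains under which more robots can be merged into a locally stable heterogeneous formation. Local stability under directed sensing is also studied in [7].

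Steady motions caused by inconsistent measurements are analyzed in [8], [9]. The phenomenon closest to ours appears in [9], where a bearing-only formation with biased sensors changes its scale linearly in time. In that formation, however, no robot controls a distance.

In this work we ask whether the closed loop of [4] can tear a team apart. This may seem unlikely, since every edge has a robot that pulls with a force cubic in its length, while the bearing robots have bounded speed. To our knowledge the question has not been considered. We obtain the following answer for any number of robots.

1. On a complete bipartite graph, every desired formation with no three collinear robots keeps the team together. The three setups of [4] have such graphs.
2. On every other connected bipartite graph, an open set of desired formations admits an attractive *expanding formation*. This set is independent of the gains, so tuning the two gains cannot remove the problem.

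Thus completeness is exactly the graph property that guarantees cohesion. Neither rigidity nor high connectivity can replace it, since one missing edge suffices for the second alternative.

Section II contains the preliminaries and the problem formulation. Section III treats complete bipartite graphs. Section IV introduces expanding formations, and Section V constructs them on all remaining graphs. Explicit results for chains and rings are given in Section VI and illustrated in Section VII. Section VIII concludes the paper. Two technical proofs are in the Appendix.

*Notation.* The standard basis of $\mathbb R^2$ is $\mathbf e_1,\mathbf e_2$. For $y\ne0$, let $\operatorname{dir}(y)=y/\|y\|$ and $P(y)=I_2-\operatorname{dir}(y)\operatorname{dir}(y)^\top$. The Jacobian of a map $F$ is $DF$, so that $D\operatorname{dir}(y)=P(y)/\|y\|$. The Kronecker product is $\otimes$, and $\mathbf 1$ is the vector of ones.

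## II. PRELIMINARIES

### A. Graph theory

Throughout, $\mathcal G$ is a connected bipartite graph on $n\ge2$ vertices. Its parts are the set $\mathcal D$ of distance robots, indexed by $i$, and the set $\mathcal B$ of bearing robots, indexed by $j$ and $k$. Each edge is sensed from both ends, and neighbor sets are denoted by $\mathcal N_i$ and $\mathcal N_j$. We call $\mathcal G$ *complete* if $\mathcal N_i=\mathcal B$ for all $i\in\mathcal D$.

A distance robot with exactly one neighbor is *pendant*. The other distance robots form the set $\mathcal D_2$. The number of pendant neighbors of $j\in\mathcal B$ is $\ell_j$.

A *Laplacian* is a square matrix $L$ with nonpositive off-diagonal entries and zero row sums. By Gershgorin's theorem, its nonzero eigenvalues have positive real parts. Likewise, if the absolute row sums of $R$ are at most $a$, the eigenvalues of $L+R$ have real parts at least $-a$. If all off-diagonal entries of $L$ are negative, then zero is a simple eigenvalue with a positive left eigenvector. We also use that $XY$ and $YX$ have the same nonzero eigenvalues.

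### B. Formations and gradient-based control laws

Let $p\in\mathbb R^{2n}$ collect the positions, and let $p_{\mathcal B}$ collect those of the bearing robots. For an edge $ij$, put $z_{ij}=p_j-p_i$, $d_{ij}=\|z_{ij}\|$ and $g_{ij}=\operatorname{dir}(z_{ij})$.

A *desired configuration* is any $p^\star$ in which neighbors occupy distinct points. It determines $d^\star_{ij}$ and $g^\star_{ij}$. It is in *general position* if no three robots are collinear. The closed loop of [4] is

$$
\begin{aligned}
\dot p_i&=K_{\rm d}\sum_{j\in\mathcal N_i}\big(d_{ij}^2-d_{ij}^{\star2}\big)z_{ij}, && i\in\mathcal D,\\
\dot p_j&=K_{\rm b}\Big(h_j-\sum_{i\in\mathcal N_j}g_{ij}\Big),\qquad h_j:=\sum_{i\in\mathcal N_j}g^\star_{ij}, && j\in\mathcal B,
\end{aligned}\tag{1}
$$

with gains $K_{\rm d},K_{\rm b}>0$. We write $R_{\rm bd}=K_{\rm b}/K_{\rm d}$ and $\bar d=\max d^\star_{ij}$. Solutions are taken on their maximal interval $[0,T)$ in the open set where neighbors occupy distinct points.

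To construct desired configurations with prescribed $h_j$, we will solve

$$
\sum_{a=1}^{N}\operatorname{dir}(y-y_a)=h\tag{2}
$$

for $y$, where the points $y_a$ may be repeated. A solution is *regular* if the $N$ summands are not all parallel. The first part below is the classical optimality test for the Fermat–Weber problem [10], with a linear term added.

**Lemma 1.** (a) Equation (2) has a solution if $\|h\|<N$ and, for every $b$,

$$
\Big\|h-\sum_{a:\,y_a\ne y_b}\operatorname{dir}(y_b-y_a)\Big\|>\operatorname{card}\{a:y_a=y_b\}.
$$

(b) A regular solution persists, and stays regular, under small changes of $h$ and the $y_a$.

*Proof.* The convex function $\sum_a\|y-y_a\|-h^\top y$ is coercive. The inequalities say that zero is not a subgradient at any $y_b$. Hence it is minimized at a point of differentiability, which solves (2). At a regular solution, the Jacobian $\sum_aP(y-y_a)/\|y-y_a\|$ is positive definite, so the implicit function theorem gives (b). ∎

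### C. Quartic centers

For $y=(y_j)_{j\in\mathcal B}$ and $i\in\mathcal D$, let the *center* $c_i(y)$ be the unique minimizer of $c\mapsto\sum_{j\in\mathcal N_i}\|y_j-c\|^4$. With $r_{ij}=y_j-c_i(y)$, it is characterized by

$$
\sum_{j\in\mathcal N_i}\|r_{ij}\|^2r_{ij}=0.\tag{3}
$$

The center lies in the convex hull of the points $y_j$, $j\in\mathcal N_i$, and commutes with similarities of the plane. For $\mathcal J\subseteq\mathcal D_2$, define

$$
\Gamma^{\mathcal J}_j(y)=\sum_{i\in\mathcal N_j\cap\mathcal J}\operatorname{dir}(r_{ij}),\qquad \Gamma=\Gamma^{\mathcal D_2}.
$$

**Lemma 2.** (a) We have $\|c_i(y)-c_i(y')\|\le3\max_j\|y_j-y_j'\|$. The map $c_i$ is smooth wherever the $y_j$, $j\in\mathcal N_i$, are not all equal.

(b) If the convex hull of these points is a segment of length $s$, then $c_i(y)$ is at distance at least $s/n$ from each endpoint.

(c) Suppose that all $r_{ij}$ with $i\in\mathcal J$, $j\in\mathcal N_i$ are nonzero and orthogonal to a unit vector $\nu$. Then $D\Gamma^{\mathcal J}(y)=L\otimes\nu\nu^\top$, where $L$ is the Laplacian given by

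$$
(L\xi)_j=\sum_{i\in\mathcal N_j\cap\mathcal J}\frac1{\|r_{ij}\|}\left(\xi_j-\frac{\sum_{k\in\mathcal N_i}\|r_{ik}\|^2\xi_k}{\sum_{k\in\mathcal N_i}\|r_{ik}\|^2}\right).\tag{4}
$$

Each distance robot follows its center, however large the formation becomes.

**Lemma 3.** Let $\zeta_i=p_i-c_i(p_{\mathcal B})$ and $Z=\max\{3\bar d,\ 4(nR_{\rm bd})^{1/3}\}$. Every solution of (1) satisfies

$$
\|\zeta_i(t)\|\le\max\{Z,\ \|\zeta_i(0)\|-2nK_{\rm b}t\}.
$$

Lemmas 2 and 3 are proved in the Appendix. Since $\|\dot p_j\|\le2nK_{\rm b}$ for $j\in\mathcal B$, Lemma 3 shows that all positions grow at most linearly in time. In particular, $T$ is finite only if two neighbors collide.

### D. Problem formulation

We call $(\mathcal G,p^\star)$ *cohesive* for given gains if every solution of (1) satisfies

$$
\sup_{0\le t<T}\ \max_{ij}d_{ij}(t)<\infty.
$$

This allows the flipped and moving formations of [4], and excludes only the dispersal of the team. Our problem is to find the graphs on which every desired configuration in general position is cohesive.

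## III. THE COMPLETE BIPARTITE SETUP

In this section $\mathcal G$ is complete and $m=\operatorname{card}(\mathcal D)$. All distance robots then have the same center.

**Proposition 1 (Several distance robots).** Let $m\ge2$ and $\mu:=m-\max_j\|h_j\|>0$. Then $(\mathcal G,p^\star)$ is cohesive for all gains. Every solution with $T=\infty$ satisfies

$$
\limsup_{t\to\infty}d_{ij}(t)\le(1+2n^3/\mu)Z.
$$

*Proof.* Let $c$ be the common center. Put $r_j=p_j-c(p_{\mathcal B})$, $\rho=\max_j\|r_j\|$, $\bar\zeta=\max_i\|\zeta_i\|$ and $\Phi=\frac14\sum_j\|r_j\|^4$. By (3), the motion of the center does not contribute to $\dot\Phi$. Hence, almost everywhere,

$$
\dot\Phi=\sum_j\|r_j\|^2r_j^\top\dot p_j.
$$

Since $r_j=z_{ij}+\zeta_i$, we have $r_j^\top g_{ij}\ge d_{ij}-\bar\zeta\ge\|r_j\|-2\bar\zeta$. Therefore

$$
\dot\Phi\le K_{\rm b}\sum_j\big(-\mu\|r_j\|^3+2m\bar\zeta\|r_j\|^2\big)\le-K_{\rm b}\rho^2\big(\mu\rho-2n^2\bar\zeta\big).
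$$

Now $\rho^4\le4\Phi\le n\rho^4$, and $\bar\zeta$ is bounded by Lemma 3. Thus $\Phi$ is bounded, and so is $d_{ij}\le\rho+\bar\zeta$. If $T=\infty$, then eventually $\bar\zeta\le Z$, and the same inequality gives $\limsup\rho\le2n^{9/4}Z/\mu$. ∎

With one distance robot we always have $\mu=0$, and a different function is needed.

**Proposition 2 (One distance robot).** If $m=1$, then every $(\mathcal G,p^\star)$ is cohesive for all gains.

*Proof.* Drop the index of the distance robot. Let $u$ be its velocity and $e_j=g_j-g_j^\star$. Then $\dot z_j=-K_{\rm b}e_j-u$ and $z_j^\top e_j=\frac12d_j\|e_j\|^2$. Consider the following nonnegative continuous functions of $z=(z_j)$:

$$
V_{\rm d}=\frac14\sum_j(d_j^2-d_j^{\star2})^2,\qquad V_{\rm b}=\sum_j(d_j-g_j^{\star\top}z_j),\qquad V_u=\frac{\|u\|^2}{2K_{\rm d}}.
$$

The first two satisfy

$$
\begin{aligned}
\dot V_{\rm d}&=-\frac{\|u\|^2}{K_{\rm d}}-\frac{K_{\rm b}}2\sum_j(d_j^2-d_j^{\star2})d_j\|e_j\|^2\le-\frac{K_{\rm b}}2\sum_j(d_j^3-\bar d^2d_j)\|e_j\|^2,\\
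\dot V_{\rm b}&=\sum_je_j^\top\dot z_j\le\sum_j\Big(-\frac{K_{\rm b}}2\|e_j\|^2+\frac{\|u\|^2}{2K_{\rm b}}\Big).
\end{aligned}
$$

Next, $\dot V_u=\sum_ju^\top C_j\dot z_j$ with $C_j=(d_j^2-d_j^{\star2})I_2+2z_jz_j^\top$. Here $C_j\succeq(d_j^2-\bar d^2)I_2$ and $\|C_j\|\le3d_j^2+\bar d^2$. Using $K_{\rm b}\|u\|\|e_j\|\le\frac16\|u\|^2+\frac32K_{\rm b}^2\|e_j\|^2$, we get

$$
\dot V_u\le\sum_j\Big[-\Big(\frac{d_j^2}2-\frac{7\bar d^2}6\Big)\|u\|^2+\frac32K_{\rm b}^2(3d_j^2+\bar d^2)\|e_j\|^2\Big].
$$

Choose $\kappa>0$ such that $s^3-\bar d^2s-3K_{\rm b}(3s^2+\bar d^2)+\kappa\ge0$ for all $s\ge0$. Then $W=V_{\rm d}+V_u+\kappa V_{\rm b}$ satisfies

$$
\dot W\le-\|u\|^2\sum_j\Big(\frac{d_j^2}2-\frac{7\bar d^2}6-\frac{\kappa}{2K_{\rm b}}\Big).
$$

The right-hand side is nonpositive for $z$ outside a fixed ball. Since $W$ is continuous and radially unbounded, $z(t)$ is bounded. ∎

For $m\ge2$, general position implies $\|h_j\|<m$ for all $j$. The two propositions therefore give our first main result.

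**Theorem 1.** If $\mathcal G$ is complete and $p^\star$ is in general position, then $(\mathcal G,p^\star)$ is cohesive for all $K_{\rm d},K_{\rm b}>0$.

## IV. EXPANDING FORMATIONS

### A. Expansion profiles

We look for solutions with $p_j(t)\approx K_{\rm b}tv_j$. Each robot in $\mathcal D_2$ then stays near its center, and we expect each pendant robot to trail behind its neighbor. This suggests the following definitions.

Call $v=(v_j)_{j\in\mathcal B}$ *admissible* if $v_j\ne c_i(v)$ on every edge with $i\in\mathcal D_2$, and $v_j\ne0$ whenever $\ell_j>0$. An admissible $v$ is a *profile* for $p^\star$ if

$$
\Psi_j(v):=v_j+\ell_j\operatorname{dir}(v_j)+\Gamma_j(v)=h_j,\qquad j\in\mathcal B.\tag{5}
$$

Terms with a factor $\ell_j=0$ are omitted. Let $M(v)$ be block diagonal with positive definite blocks $M_j$, and define

$$
M_j=\Big(I_2+\frac{\ell_j}{\|v_j\|}P(v_j)\Big)^{-1},\qquad A(v)=M(v)\,D\Gamma(v).\tag{6}
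$$

The profile is *stable* if all eigenvalues of $A(v)$ have real part greater than $-1$. Neither the gains nor the desired distances appear in (5) and (6).

**Lemma 4.** The set of desired configurations that have a stable profile is open.

*Proof.* Admissibility and stability are open conditions on $v$. At a stable profile, $D\Psi=M^{-1}(I+A)$ is invertible. The claim follows from the inverse function theorem and the continuity of $p^\star\mapsto h$. ∎

### B. Local stability analysis

**Proposition 3.** Let $v$ be a stable profile for $p^\star$. For all gains, there is a nonempty open set of initial configurations whose solutions have $T=\infty$ and

$$
\frac{p_j(t)}t\to K_{\rm b}v_j\quad(j\in\mathcal B),\qquad\frac{p_i(t)}t\to K_{\rm b}c_i(v)\quad(i\in\mathcal D).\tag{7}
$$

If there are no pendant distance robots, the set of all initial configurations with these properties is open.

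*Proof.* Rescale time so that $K_{\rm b}=1$. Since (1) is autonomous, we may start at a large time $t_0$. Put $q=p_{\mathcal B}/t$ and $F_j(q)=h_j-\Gamma_j(q)$. For a pendant robot $i$ with neighbor $j$, put $s_i=z_{ij}$.

Assume $\|\zeta_i(t_0)\|<2Z$ for all $i\in\mathcal D_2$. By Lemma 3 this persists. For such $i$ we have $g_{ij}=\operatorname{dir}(q_j-c_i(q)-\zeta_i/t)$. Hence, uniformly for $q$ near $v$ and $t$ large,

$$
\begin{aligned}
\dot p_j&=F_j(q)-\sum_{i\in\mathcal N_j\setminus\mathcal D_2}\operatorname{dir}(s_i)+O(1/t),\\
\dot s_i&=\dot p_j-K_{\rm d}(\|s_i\|^2-d_{ij}^{\star2})s_i.
\end{aligned}\tag{8}
$$

First freeze $q$ and omit the $O(1/t)$ term. If $\ell_j>0$, then $F_j(v)=(\|v_j\|+\ell_j)\operatorname{dir}(v_j)$, so $\|F_j(q)\|>\ell_j$ near $v$. The $s$-system then has the equilibrium $\bar s_i(q)=\varrho_i\operatorname{dir}(F_j(q))$, where

$$
K_{\rm d}(\varrho_i^3-d_{ij}^{\star2}\varrho_i)=\|F_j(q)\|-\ell_j.
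$$

This cubic has a unique positive root. The root exceeds $d^\star_{ij}$ and depends smoothly on $q$.

At $q=v$, the Jacobian for the pendant neighbors of $j$ splits into components parallel and orthogonal to $v_j$. They are, respectively,

$$
-K_{\rm d}\operatorname{diag}(3\varrho_i^2-d_{ij}^{\star2})\qquad\text{and}\qquad-(\|v_j\|I+\mathbf 1\mathbf 1^\top)\operatorname{diag}(1/\varrho_i).
$$

Both are Hurwitz, the second because it is minus a product of two positive definite matrices. So the full Jacobian $J$ of the $s$-system is Hurwitz.

At $s=\bar s(q)$, the frozen velocity of robot $j$ is $w_j(q)=F_j(q)-\ell_j\operatorname{dir}(F_j(q))$. We have $w(v)=v$. Moreover $Dw(v)=-A(v)$, because $I_2-\ell_jP(v_j)/(\|v_j\|+\ell_j)=M_j$.

Now set $\tilde q=q-v$ and $\tilde s=s-\bar s(q)$. Since $t\dot q=\dot p_{\mathcal B}-q$, equations (8) give

$$
\begin{aligned}
t\dot{\tilde q}&=-(I+A(v))\tilde q+O(\|\tilde q\|^2+\|\tilde s\|+1/t),\\
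\dot{\tilde s}&=J\tilde s+O(\|\tilde s\|^2+\|\tilde q\|\|\tilde s\|+1/t).
\end{aligned}
$$

Let $a$ and $b$ be the norms of $\tilde q$ and $\tilde s$ defined by quadratic Lyapunov functions for $-(I+A(v))$ and $J$. There are $\gamma,C>0$ such that, for small $a,b$ and large $t$, the upper right derivatives satisfy

$$
t\dot a\le-\gamma a+C(b+1/t),\qquad\dot b\le-\gamma b+C/t.\tag{9}
$$

Fix a sufficiently small $\eta<\gamma/(2C)$. For all sufficiently large $t_0$, (9) shows that the region $a<\eta$, $b<\eta^2$ is forward invariant from time $t_0$. In it, all edge lengths are bounded away from zero, so $T=\infty$. The second inequality gives $b\to0$. The first, read in the time $\log t$, then gives $a\to0$. Together with Lemma 3, this proves (7).

The conditions $a<\eta$, $b<\eta^2$ and $\|\zeta_i\|<2Z$ $(i\in\mathcal D_2)$ define a nonempty open set of configurations at time $t_0$. Without pendant robots, any solution satisfying (7) meets these conditions at all large times. The last claim therefore follows from continuous dependence on the initial condition. ∎

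## V. THE INCOMPLETE BIPARTITE SETUP

Let $\mathcal G$ be incomplete. By connectivity, $\operatorname{card}(\mathcal B)\ge2$ and $\mathcal D_2\ne\emptyset$. We construct one desired configuration with a stable profile. Robots that are not neighbors may coincide in it, since Lemma 4 lets us perturb it afterwards.

### A. Complete graphs with pendant robots attached

**Proposition 4.** If $\mathcal G$ is incomplete and $\mathcal N_i=\mathcal B$ for every $i\in\mathcal D_2$, then some desired configuration has a stable profile.

*Proof.* Some $k\in\mathcal B$ has $\ell_k>0$. Let $m=\operatorname{card}(\mathcal D_2)$. For small $\theta>0$, put $\phi=(-\cos\theta,\sin\theta)^\top$ and

$$
v_k=m\sin\theta\,(\mathbf e_1+\mathbf e_2),\qquad v_j=m(\mathbf e_1+\phi)\quad(j\ne k).
$$

Then $v_k-v_j$ is a positive multiple of $\mathbf e_1$. By Lemma 2(b), $v$ is admissible, and

$$
\Psi_k(v)=v_k+m\mathbf e_1+\ell_k\operatorname{dir}(\mathbf e_1+\mathbf e_2),\qquad\Psi_j(v)=m\phi+\ell_j\operatorname{dir}(v_j)\quad(j\ne k).
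$$

For small $\theta$ we have $|m-\ell_k|<\|\Psi_k(v)\|<m+\ell_k$. Hence every $\Psi_j(v)$, including $\Psi_k(v)$, equals $m\phi_j+\ell_j\psi_j$ for some unit vectors $\phi_j,\psi_j$. Place $\mathcal D_2$ at the origin, robot $j$ at $\phi_j$, and its pendant neighbors at $\phi_j-\psi_j$. Then (5) holds.

By Lemma 2(c), $D\Gamma(v)=L\otimes\mathbf e_2\mathbf e_2^\top$ with $L$ a Laplacian. The nonzero eigenvalues of $A(v)$ are those of the Laplacian $\operatorname{diag}(\mathbf e_2^\top M_j\mathbf e_2)L$. Thus $v$ is stable. ∎

### B. The remaining graphs

In the next construction, a group of bearing robots moves along $\mathbf e_1$ while slowly separating sideways. The other robots fall behind at successively smaller speeds.

**Proposition 5.** If $\mathcal N_i\ne\mathcal B$ for some $i\in\mathcal D_2$, then some desired configuration has a stable profile.

*Proof.* Let $S$ have the smallest cardinality among the sets $\mathcal N_i$, $i\in\mathcal D_2$. Then $S\ne\mathcal B$. Put

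$$
\mathcal I=\{i\in\mathcal D_2:\mathcal N_i=S\},\qquad\mathcal O=\mathcal D_2\setminus\mathcal I,\qquad m=\operatorname{card}(\mathcal I),\qquad\varepsilon=\frac1{2n^2}.
$$

Every robot in $\mathcal O$ has a neighbor outside $S$. For $j\in S$, let $b_j$ be its number of neighbors outside $\mathcal I$. By connectivity, some $b_j$ is positive. Choose $S_0\subset S$ and a unit vector $f$ as follows.

- If some $b_j$ vanishes, let $S_0=\{j\in S:b_j=0\}$ and take $\mathbf e_1^\top f=-\varepsilon/(2m)$. Then $\|\varepsilon\mathbf e_1+mf\|=m$.
- Otherwise, let $S_0$ consist of any one robot of $S$, and take $f=\mathbf e_2$.

In both cases $S_0$ and $S_1=S\setminus S_0$ are nonempty.

List $\mathcal B\setminus S$ so that each robot shares a neighbor with a robot of $S$ or with an earlier robot in the list. A distance robot is *owned* by $S$ if it has a neighbor in $S$. Otherwise it is owned by its first neighbor in the list. For $j\notin S$, let $n_j^-$ count the neighbors that $j$ owns and $n_j^+$ its other neighbors. Then $n_j^+\ge1$, and these other neighbors belong to $\mathcal O$.

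Call a bearing robot $j$ *exceptional* if $j\in S$ and $b_j=0$, or if $j\notin S$ and $j$ has only one neighbor. Put $x_j=\varepsilon$ for $j\in S$, and $x_j=0$ for exceptional $j\notin S$. The remaining numbers $x_j$ will be chosen in list order, subject to

$$
0<x_j\le\frac{x_k}{2n}\quad\text{for every }k\text{ in }S\text{ or earlier in the list with }x_k>0.\tag{10}
$$

Define the target vectors

$$
h_j^0=\begin{cases}(b_j+\varepsilon)\mathbf e_1+mf,&j\in S_0,\\ (b_j+\varepsilon)\mathbf e_1-mf,&j\in S_1,\\ (x_j+n_j^--n_j^+)\mathbf e_1,&j\notin S.\end{cases}\tag{11}
$$

*Step 1: Placing the robots.* We place all distance robots and all nonexceptional bearing robots. Each such bearing robot $j$ will be a regular solution of (2), with $h=h_j^0$ and its neighbors as the points $y_a$.

Put $\mathcal I$ at the origin and the other robots owned by $S$ at $-\mathbf e_1$. For nonexceptional $j\in S$, the choice of $f$ gives

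$$
\begin{gathered}
\|h_j^0\|^2\le b_j^2+m^2+3b_j\varepsilon+2\varepsilon^2<(b_j+m)^2,\\
\|h_j^0-b_j\mathbf e_1\|^2\ge m^2+\varepsilon^2,\qquad\mathbf e_1^\top(h_j^0+m\mathbf e_1)>b_j.
\end{gathered}
$$

Lemma 1(a) provides a position for $j$. It is regular: otherwise it would lie on the line through $0$ and $-\mathbf e_1$, and $h_j^0$ would be parallel to $\mathbf e_1$. Using Lemma 1(b), perturb the placed distance robots outside $\mathcal I$ so that their second coordinates are pairwise distinct. We maintain this property below.

Now take the nonexceptional robots $j\notin S$ in list order. When $j$ is reached, its $n_j^+$ other neighbors have been placed, and the $n_j^-$ neighbors that it owns have not.

Suppose $n_j^+=1$, so that $n_j^-\ge1$. Choose any $x_j$ satisfying (10). Since $n_j^--1<\|h_j^0\|<n_j^-+1$, we can write $h_j^0=\phi+n_j^-\psi$ with nonparallel unit vectors $\phi,\psi$. Put $j$ at displacement $\phi$ from its placed neighbor, and put the robots it owns at $p_j^\star-\psi$.

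Suppose $n_j^+\ge2$. The placed neighbors have distinct second coordinates. Hence there is $\chi>0$ such that the unit vector between any two of them has first component at most $1-\chi$ in absolute value. Choose $x_j<\chi$ satisfying (10). Then

$$
(n_j^+-x_j)-(n_j^+-1)(1-\chi)>1.
$$

So Lemma 1(a) applies to these neighbors with $h=-(n_j^+-x_j)\mathbf e_1$. The solution is regular because $\|h\|$ is not an integer. Put $j$ there, and put the robots it owns at $p_j^\star-\mathbf e_1$.

In either case, $j$ is a regular solution for $h_j^0$. Perturb the newly placed distance robots to restore distinct second coordinates, and adjust $j$ by Lemma 1(b). No previously placed bearing robot is adjacent to them. This completes the placement.

*Step 2: The profile.* For $\delta\ge0$, let

$$
v_j^\delta=\varepsilon\mathbf e_1-\delta f\quad(j\in S_1),\qquad v_j^\delta=x_j\mathbf e_1\quad(j\notin S_1).
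$$

Fix $i\in\mathcal O$, and let $x>0$ be the number assigned to its owner. The neighbors of $i$ that constitute or belong to its owner have $x_j=x$. It has at least one further neighbor, and all further neighbors have $x_j\in[0,x/(2n)]$ by (10). Lemma 2(b) gives

$$
c_i(v^0)=\gamma_i\mathbf e_1,\qquad\frac xn\le\gamma_i\le x-\frac x{2n}.\tag{12}
$$

Thus $i$ contributes $\mathbf e_1$ to $\Gamma_j^{\mathcal O}(v^0)$ at neighbors of the first kind, and $-\mathbf e_1$ at the others. In particular, $\Gamma^{\mathcal O}$ is smooth near $v^0$.

If $\ell_j>0$, then $x_j>0$. So $M$ is smooth near $v^0$, and each pendant robot contributes $\mathbf e_1$ to (5) at $\delta=0$. For $\delta>0$, the robots in $\mathcal I$ contribute exactly $mf$ on $S_0$ and $-mf$ on $S_1$. It follows that $v^\delta$ is admissible for small $\delta>0$, and that $\Psi(v^\delta)\to h^0$ as $\delta\to0$.

For small $\delta>0$, Lemma 1(b) lets us move each nonexceptional bearing robot so that $h_j=\Psi_j(v^\delta)$. The exceptional robots are placed directly.

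- If $j\in S$, then $\Psi_j(v^\delta)=\varepsilon\mathbf e_1+mf$ has norm $m$, and all $m$ neighbors of $j$ are at the origin. Put $j$ at $\Psi_j(v^\delta)$.
- If $j\notin S$, then $v_j^\delta=0$ and $\Psi_j(v^\delta)$ is a unit vector. Put $j$ at this displacement from its only neighbor.

We have obtained a desired configuration with profile $v^\delta$.

*Step 3: Stability.* Let $\nu$ be a unit vector orthogonal to $f$. By Lemma 2(c),

$$
D\Gamma^{\mathcal I}(v^\delta)=\delta^{-1}L^{\mathcal I}\otimes\nu\nu^\top,\qquad D\Gamma^{\mathcal O}(v^0)=L^{\mathcal O}\otimes\mathbf e_2\mathbf e_2^\top.
$$

The Laplacian $L^{\mathcal I}$ is independent of $\delta$. It is supported on $S\times S$, where its off-diagonal entries are negative. Write $M(v^\delta)=M^0+\delta M'+O(\delta^2)$. Then

$$
\begin{gathered}
\delta A(v^\delta)=A_1+\delta A_0+O(\delta^2),\\
A_1=M^0(L^{\mathcal I}\otimes\nu\nu^\top),\qquad A_0=M^0(L^{\mathcal O}\otimes\mathbf e_2\mathbf e_2^\top)+M'(L^{\mathcal I}\otimes\nu\nu^\top).
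\end{gathered}\tag{13}
$$

We have $M_j^0=\operatorname{diag}(1,\omega_j)$ with $0<\omega_j\le1$, and $|\mathbf e_2^\top\nu|\le\varepsilon/2$. Therefore

$$
\alpha_j:=\nu^\top M_j^0\nu\ge\frac34,\qquad\beta_j:=\mathbf e_2^\top M_j^0\nu\in\Big[-\frac\varepsilon2,\frac\varepsilon2\Big].\tag{14}
$$

The nonzero eigenvalues of $A_1$ are those of the Laplacian $\operatorname{diag}(\alpha_j)L^{\mathcal I}$ on $S$, so they have positive real parts. Let $\pi$ be the positive left null vector of this Laplacian, normalized to have sum one. Define $\Pi$ by $(\Pi u)_j=u_j$ for $j\notin S$ and

$$
(\Pi u)_j=u_j-\frac{\tau_j}{\alpha_j}M_j^0\nu,\qquad\tau_j=\nu^\top u_j-\sum_{k\in S}\pi_k\nu^\top u_k\qquad(j\in S).
$$

Since $\nu^\top(\Pi u)_j$ is constant on $S$, we have $\Pi u\in\ker A_1$. Since $\pi^\top\tau=0$, we have $\tau=\operatorname{diag}(\alpha_j)L^{\mathcal I}\xi$ for some $\xi$, so $u-\Pi u$ is in the range of $A_1$. Thus zero is a semisimple eigenvalue of $A_1$, with spectral projection $\Pi$.

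We use first-order perturbation theory for a semisimple eigenvalue [11, Ch. II, Thm. 5.4]: the eigenvalues of $A_1+\delta A_0+O(\delta^2)$ that tend to zero are $\delta\lambda+o(\delta)$, where $\lambda$ ranges over the eigenvalues of $\Pi A_0$ on $\ker A_1$. Hence each eigenvalue of $A(v^\delta)$ either has real part tending to $+\infty$ or tends to such a $\lambda$.

The term containing $M'$ in (13) vanishes on $\ker A_1$. With $E=I\otimes\mathbf e_2$, every nonzero $\lambda$ is therefore an eigenvalue of $\Pi M^0EL^{\mathcal O}E^\top$, and so of

$$
Q=E^\top\Pi M^0E\,L^{\mathcal O}.
$$

Let $L_j^{\mathcal O}$ denote row $j$ of $L^{\mathcal O}$. Row $j$ of $Q$ is $\omega_jL_j^{\mathcal O}$ for $j\notin S$. For $j\in S$ it is

$$
\Big(\omega_j-\frac{\beta_j^2}{\alpha_j}\Big)L_j^{\mathcal O}+\frac{\beta_j}{\alpha_j}\sum_{k\in S}\pi_k\beta_kL_k^{\mathcal O}.\tag{15}
$$

The first coefficient is nonnegative by the Cauchy–Schwarz inequality. By (4) and (12), each row $L_k^{\mathcal O}$ with $k\in S$ has absolute sum at most $4n^2/\varepsilon$. By (14), the second term of (15) thus has absolute sum at most

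$$
\frac{\varepsilon^2}3\cdot\frac{4n^2}\varepsilon=\frac23.
$$

So $Q$ is a Laplacian plus a matrix with absolute row sums at most $2/3$. Hence $\operatorname{Re}\lambda\ge-2/3>-1$, and $v^\delta$ is stable for small $\delta>0$. ∎

### C. Characterization of the cohesive graphs

**Theorem 2.** Let $\mathcal G$ be connected, bipartite and incomplete. There is a nonempty open set of desired configurations, depending only on $\mathcal G$, with the following property. For each of them and all $K_{\rm d},K_{\rm b}>0$, a nonempty open set of initial configurations gives solutions with $T=\infty$ and

$$
\lim_{t\to\infty}\frac{d_{ij}(t)}t>0\qquad\text{on every edge with }i\in\mathcal D_2.
$$

*Proof.* Take the set of desired configurations with a stable profile. It is nonempty by Propositions 4 and 5, and open by Lemma 4. By Proposition 3, the limit equals $K_{\rm b}\|v_j-c_i(v)\|$, which is positive by admissibility. ∎

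Configurations in general position are dense, so Theorems 1 and 2 solve the problem of Section II-D.

**Corollary 1.** Fix any gains and a connected bipartite graph $\mathcal G$. Every desired configuration in general position is cohesive if and only if $\mathcal G$ is complete.

*Remark 1.* By Lemma 3, linear growth is the fastest possible. Four is the smallest number of robots for which dispersal occurs in general position, since all smaller connected bipartite graphs are complete.

## VI. THE CHAIN AND RING SETUPS

The shapes constructed above are special. On chains and rings, the existence of a profile can be decided for any given shape.

### A. A convex test

**Proposition 6.** Suppose every distance robot has at most two neighbors. A profile exists if and only if the unique minimizer of

$$
U(v)=\frac12\sum_j\|v_j-h_j\|^2+\sum_j\ell_j\|v_j\|+\sum_{i\in\mathcal D_2:\ \mathcal N_i=\{j,k\}}\|v_j-v_k\|
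$$

is admissible. In that case the minimizer is the only profile, and it is stable.

*Proof.* The center of two points is their midpoint. Hence, at admissible points, $\Gamma$ is the gradient of the last sum and $\nabla U=\Psi-h$. Strong convexity of $U$ gives the existence criterion and uniqueness. Since $D\Gamma$ is positive semidefinite and $M$ is positive definite, the eigenvalues of $A$ are real and nonnegative. ∎

Functions of this form are known from convex clustering [12]. Here a profile exists precisely when the clustering merges no linked points.

### B. The four robot chain

**Proposition 7.** Consider the chain $1-2-3-4$ with $\mathcal D=\{1,3\}$, and put $H=g_{12}^\star+g_{32}^\star+g_{34}^\star$. A profile exists, and is then stable, if and only if

$$
\|H\|>1\qquad\text{and}\qquad\|H\|^2-\|H\|>4H^\top g_{34}^\star.\tag{16}
$$

*Proof.* Here $h_4=g_{34}^\star$, $H=h_2+h_4$, and

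$$
U=\tfrac12\|v_2-h_2\|^2+\tfrac12\|v_4-h_4\|^2+\|v_2\|+\|v_2-v_4\|.
$$

If $v_2=0$ at the minimizer, then $v_4=0$ because $\|h_4\|=1$. So the minimizer is admissible exactly when $v_2\ne v_4$.

The function $U(w,w)$ is minimized at $w=0$ if $\|H\|\le1$, and at $w=\frac12(\|H\|-1)\operatorname{dir}(H)$ otherwise. By the subgradient conditions, this point minimizes $U$ if and only if $\|w-h_4\|\le1$. A profile therefore exists exactly when $\|w\|^2>2w^\top h_4$, which is (16). ∎

### C. Star-shaped rings

Let $N\ge3$ and $\theta=\pi/N$. Place $N$ bearing robots at radius $r_{\rm b}$ and angles $0,2\theta,4\theta,\dots$. Place $N$ distance robots at radius $r_{\rm d}$ and angles $\theta,3\theta,\dots$. Join angularly consecutive robots into a ring. We call the desired configuration a *star* if it has this form with $0<r_{\rm d}^\star<r_{\rm b}^\star\cos\theta$, that is, if the polygon has reflex angles at the distance robots. Define

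$$
d^2=r_{\rm b}^2+r_{\rm d}^2-2r_{\rm b}r_{\rm d}\cos\theta,\qquad\sigma=\frac{r_{\rm b}-r_{\rm d}\cos\theta}d.
$$

The quantity $\sigma$ depends only on $r_{\rm d}/r_{\rm b}$. It decreases strictly from $1$ to $\sin\theta$ as this ratio increases from $0$ to $\cos\theta$.

**Theorem 3.** Let $p^\star$ be a star, and put $\lambda=2(\sigma^\star-\sin\theta)>0$. For all gains and every $\eta>0$, each solution starting sufficiently close to $(1+\eta)p^\star$ has $T=\infty$ and

$$
\frac{p_j(t)}t\to K_{\rm b}\lambda\operatorname{dir}(p_j^\star),\qquad j\in\mathcal B.
$$

*Proof.* Let $v_j=\lambda\operatorname{dir}(p_j^\star)$. Then $h_j=2\sigma^\star\operatorname{dir}(p_j^\star)$ and $\Gamma_j(v)=2\sin\theta\operatorname{dir}(p_j^\star)$. So $v$ is a profile, and it is stable by Proposition 6. By the last claim of Proposition 3, it suffices to treat the initial condition $(1+\eta)p^\star$ itself.

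The symmetric configurations are invariant under (1), and on them

$$
\dot r_{\rm b}=2K_{\rm b}(\sigma^\star-\sigma),\qquad\dot r_{\rm d}=2K_{\rm d}(d^2-d^{\star2})(r_{\rm b}\cos\theta-r_{\rm d}).
$$

The solution starts in the region

$$
\Omega=\{d\ge d^\star,\quad r_{\rm d}^\star/r_{\rm b}^\star\le r_{\rm d}/r_{\rm b}\le\cos\theta\}.
$$

In $\Omega$ both radii are nondecreasing, and the only equilibrium is $(r_{\rm b}^\star,r_{\rm d}^\star)$. At all other boundary points the vector field points inward. Indeed, where $d=d^\star$ or $r_{\rm d}/r_{\rm b}=\cos\theta$, we have $\dot r_{\rm d}=0<\dot r_{\rm b}$, which increases $d$ and decreases the ratio. Where the ratio equals $r_{\rm d}^\star/r_{\rm b}^\star$, we have $\dot r_{\rm b}=0<\dot r_{\rm d}$.

The solution therefore stays in $\Omega$, and $T=\infty$. If it were bounded, it would converge to an equilibrium in $\Omega$ with $r_{\rm b}>r_{\rm b}^\star$, which is impossible. So $r_{\rm b}\to\infty$. By Lemma 3, $\|\zeta_i\|=r_{\rm b}\cos\theta-r_{\rm d}$ is bounded. Hence $\sigma\to\sin\theta$ and $\dot r_{\rm b}\to K_{\rm b}\lambda$. ∎

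## VII. NUMERICAL EXAMPLE

Both examples are evaluated in closed form and hold for all gains.

### A. A locally stable chain that can fly apart

For the chain of Proposition 7, take

$$
p_1^\star=(1,1),\qquad p_2^\star=(2,0),\qquad p_3^\star=(0,0),\qquad p_4^\star=(0,1).
$$

Then $H=(1+1/\sqrt2,\ 1-1/\sqrt2)$ and $\|H\|=\sqrt3$. Condition (16) holds because

$$
3-\sqrt3\approx1.268>1.172\approx4-2\sqrt2.
$$

So the team flies apart from an open set of initial configurations.

Now put $\phi=(\mathbf e_1-\mathbf e_2)/\sqrt2$ and $\psi=(\mathbf e_1+\mathbf e_2)/\sqrt2$. The linearization of (1) at $p^\star$ is

$$
\begin{aligned}
\dot\xi_1&=4K_{\rm d}\phi\phi^\top(\xi_2-\xi_1),\\
\dot\xi_2&=\tfrac{K_{\rm b}}{\sqrt2}\psi\psi^\top(\xi_1-\xi_2)+\tfrac{K_{\rm b}}2\mathbf e_2\mathbf e_2^\top(\xi_3-\xi_2),\\
\dot\xi_3&=8K_{\rm d}\mathbf e_1\mathbf e_1^\top(\xi_2-\xi_3)+2K_{\rm d}\mathbf e_2\mathbf e_2^\top(\xi_4-\xi_3),\\
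\dot\xi_4&=K_{\rm b}\mathbf e_1\mathbf e_1^\top(\xi_3-\xi_4).
\end{aligned}
$$

It is block triangular in the coordinates

$$
\psi^\top\xi_1,\quad\mathbf e_2^\top\xi_4,\quad\mathbf e_2^\top\xi_3,\quad\xi_2,\quad\phi^\top\xi_1,\quad\mathbf e_1^\top\xi_3,\quad\mathbf e_1^\top\xi_4.
$$

The first two diagonal blocks are zero and account for the translations. All other diagonal blocks are negative definite. The desired shape is therefore locally exponentially stable, and it coexists with an attractive expanding formation.

### B. An eight robot star

Take bearing robots at $(\pm3,0)$ and $(0,\pm3)$, and distance robots at $(\pm1,\pm1)$, joined in a ring. Then $\sigma^\star=2/\sqrt5$. By Theorem 3, any uniform enlargement of the desired shape sends the bearing robots outward with limiting speed

$$
(4/\sqrt5-\sqrt2)K_{\rm b}\approx0.375\,K_{\rm b}.
$$

Both examples are in general position. By Theorem 1, adding the missing edges between distance and bearing robots makes them cohesive.

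## VIII. CONCLUSIONS & FUTURE WORK

We have determined the connected bipartite graphs on which the closed loop (1) keeps every desired formation in general position together. They are exactly the complete ones. Every other graph has an open set of shapes with an attractive expanding formation, which no choice of the two gains removes.

Cohesion does not imply convergence to the desired shape or the absence of collisions. On incomplete graphs we have also not characterized the individual cohesive shapes. In particular, a team might split into several groups of bounded size, a motion that our profiles need not describe. It would be useful to know whether the convex test of Proposition 6 extends to such motions.

## APPENDIX

### A. Proof of Lemma 2

(a) Put $B_j=\|r_{ij}\|^2I_2+2r_{ij}r_{ij}^\top$, so that $\|r_{ij}\|^2I_2\preceq B_j\preceq3\|r_{ij}\|^2I_2$. If the points are not all equal, $\sum_jB_j$ is positive definite. The implicit function theorem applied to (3) shows that $c_i$ is smooth there, with

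$$
\Big(\sum_{j\in\mathcal N_i}B_j\Big)\,{\rm d}c_i=\sum_{j\in\mathcal N_i}B_j\,{\rm d}y_j.\tag{17}
$$

Hence $\|{\rm d}c_i\|\le3\max_j\|{\rm d}y_j\|$.

On the linear subspace where the points coincide, $c_i$ is their common value, and it is continuous there by the convex hull property. A segment from $y$ to $y'$ either lies in this subspace or meets it at most once. Integrating along the segment gives the Lipschitz bound.

(b) Let $a$ and $b$ be the distances from the center to the two endpoints, so that $a+b=s$. Equation (3) gives $a^3\le(n-1)b^3$, hence $a\le(n-1)b$ and $b\ge s/n$. The bound for $a$ is symmetric.

(c) We have $\nu^\top B_j=\|r_{ij}\|^2\nu^\top$. By (17), $\nu^\top{\rm d}c_i$ is the average of the $\nu^\top{\rm d}y_j$ with weights $\|r_{ij}\|^2$. Substituting this in

$$
{\rm d}\operatorname{dir}(r_{ij})=\frac{\nu\nu^\top({\rm d}y_j-{\rm d}c_i)}{\|r_{ij}\|}
$$

gives (4). ∎

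### B. Proof of Lemma 3

By Lemma 2(a), $c_i(p_{\mathcal B}(t))$ is Lipschitz in $t$ with constant $6nK_{\rm b}$. For any vectors $a,b$,

$$
(\|a\|^2a-\|b\|^2b)^\top(a-b)=\tfrac12(\|a\|^2+\|b\|^2)\|a-b\|^2+\tfrac12(\|a\|^2-\|b\|^2)^2.
$$

Apply this with $a=z_{ij}$ and $b=r_{ij}=p_j-c_i(p_{\mathcal B})$, for which $a-b=-\zeta_i$. Put $s_j=(\|z_{ij}\|^2+\|r_{ij}\|^2)^{1/2}$, and note that $s_j\ge\|\zeta_i\|/\sqrt2$. Summing over $j$ and using (3), we obtain

$$
\zeta_i^\top\sum_{j\in\mathcal N_i}d_{ij}^2z_{ij}\le-\tfrac12\|\zeta_i\|^2\sum_{j\in\mathcal N_i}s_j^2.
$$

Therefore, at almost every time with $\zeta_i\ne0$,

$$
\frac{\rm d}{{\rm d}t}\|\zeta_i\|\le K_{\rm d}\sum_{j\in\mathcal N_i}\big(-\tfrac12\|\zeta_i\|s_j^2+\bar d^2s_j\big)+6nK_{\rm b}.
$$

If $\|\zeta_i\|\ge Z$, then $\bar d^2\le\|\zeta_i\|^2/9\le\|\zeta_i\|s_j/4$. Each summand is then at most $-\|\zeta_i\|^3/8$, so

$$
\frac{\rm d}{{\rm d}t}\|\zeta_i\|\le-\frac{K_{\rm d}Z^3}8+6nK_{\rm b}\le-2nK_{\rm b}.
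$$

The stated bound follows by integration. ∎
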